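# Spatial Coupling Makes Belief Propagation Exact on Submodular Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**—We show that loopy max-product belief propagation (BP) can minimise any Boolean energy with submodular clique potentials, in a polynomial number of rounds that does not depend on the values of the potentials. The update rule is unchanged. It is run on a *coupled field*: polynomially many layers of copies of the model, wired together with random shifts, and clamped to one label below and to the other above. For each energy, with high probability over the shifts, the middle layer gives an exact MAP labelling. This holds from any initial messages, and under any schedule that keeps updating every message. If the other copies of one variable are also clamped, its belief equals its exact min-marginal difference.

For pairwise energies we characterise the shifts that work for all submodular potentials at once, construct them for planar graphs, and show that complete graphs need a linear number of layers. Through Boolean encodings, the result covers the range moves of associative hierarchical random fields. It also covers every finite family of rational-valued potentials that is not NP-hard when unary terms are unrestricted.

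**Index Terms**—Belief Propagation, Discrete Energy Minimisation, Higher-Order Potentials, Spatial Coupling.

## 1 Introduction

Two families of algorithms dominate discrete energy minimisation in vision. Graph cuts are exact on pairwise submodular energies, and rely on a flow algorithm written for that purpose. Belief propagation applies one local rule to any model, but offers few guarantees once the graph has cycles.

The gap is especially visible in the associative hierarchical random fields (AHRFs) of Ladický et al (2014). These models combine overlapping segmentations, and so contain many short cycles. Their authors solved the two-label case exactly with graph cuts, and obtained optimal range moves in the multi-label case. In their experiments, message passing was slower and reached higher energies.

The difficulty already appears with four variables. Join every pair by a Potts term of weight 2, and let each variable prefer label 1 by one unit. The optimum labels everything 1. Yet if every message favours label 0 by two units, BP is at a fixed point, and every variable is labelled 0.

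We ask whether such failures are inherent in the update rule. For submodular potentials they are not. They can be removed by rewiring copies of the model, without looking at the potentials.

### 1.1 Overview of our Results

Consider a Boolean energy on $n$ variables with finite-valued submodular potentials of any order, and let $M=\sum_c |c|(|c|+1)$, summed over its cliques. For any fixed failure probability, we prove the following.

1) With $O(nM)$ randomly coupled layers, BP finds an exact minimiser in $O(n^2M)$ rounds (Theorem 1). No damping, special initialisation or unique optimum is needed.
2) Within the same bounds, BP computes the exact min-marginal difference of a chosen variable (Theorem 2).
3) If a label is forced by a small window of the model, the layers and rounds needed to find it depend only on that window (Corollary 1).
4) For pairwise energies with enough layers, one coupling works for all submodular potentials in a bounded number of rounds if and only if no cycle has net shift zero (Theorem 3). On planar graphs this removes the randomness.

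The polynomials are large, and we do not claim to improve on the running time of graph cuts. The guarantees concern the beliefs that are read out. We do not claim that every message converges.

## 2 Coupled Random Fields

We identify a Boolean labelling of the variables $\mathcal V$ with the set $X\subseteq\mathcal V$ taking label 1, and write $a(X)=\sum_{i\in X}a_i$ for any vector $a$. The energy is

$$E(X)=\sum_{c\in\mathcal S}f_c(X\cap c)-\theta(X),\tag{1}$$

where $\theta\in\mathbb R^{\mathcal V}$ and every variable lies in some clique $c\in\mathcal S$. Each $f_c$ is real-valued, has $f_c(\emptyset)=0$, and is *submodular*:

$$f_c(A\cup B)+f_c(A\cap B)\le f_c(A)+f_c(B).$$

The *min-marginal difference* of variable $i$ is

$$m_i=\min_{X\not\ni i}E(X)-\min_{X\ni i}E(X).$$

The minimisers of $E$ are closed under union and intersection. The least is $\{i:m_i>0\}$ and the greatest is $\{i:m_i\ge0\}$. For $C\subseteq\mathcal V$ we put

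$$M(C)=\sum_c|c\cap C|\,(|c\cap C|+1),\qquad M=M(\mathcal V).$$

### 2.1 Belief Propagation

With two labels, a message is one number, the advantage of label 1. Max-product BP stores messages $\mu_{c\to i}$ and updates them by

$$\nu_{j\to c}=\theta_j+\sum_{c'\ni j,\ c'\ne c}\mu_{c'\to j},\tag{2}$$

$$\mu_{c\to i}=\min_{X\subseteq c\setminus i}\big[f_c(X)-\nu(X)\big]-\min_{X\subseteq c\setminus i}\big[f_c(X\cup i)-\nu(X)\big],\tag{3}$$

where $\nu(X)=\sum_{j\in X}\nu_{j\to c}$. If a variable $j$ is clamped, both minima are restricted to sets that respect its label, and $\nu_{j\to c}=0$. The *belief* of an unclamped, or *free*, variable is $\beta_i=\theta_i+\sum_{c\ni i}\mu_{c\to i}$.

The initial messages are arbitrary real numbers. A *schedule* is any sequence of single or simultaneous updates, each using the currently stored values. A *round* is a stretch of the schedule in which every message is updated at least once. A statement made "after $T$ rounds" applies at all later times as well.

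### 2.2 The Coupling

Fix positive integers $K$ and $H$, and a *shift* $s_{ci}\in\{0,\dots,K-1\}$ for each clique $c$ and each $i\in c$. The *coupled field* is defined as follows.

1) For each layer $t\in\mathbb Z$, variable $i$ has a copy $(i,t)$ with unary term $\theta_i$.
2) For each $t\in\mathbb Z$, the potential $f_c$ is applied to the copies $(i,t+s_{ci})$, $i\in c$.
3) Copies with $t<-H$ are clamped to 1, and copies with $t>H$ are clamped to 0.

Only $2H+1$ layers are free. Each copy $(i,t)$ lies in exactly one copy of every clique $c\ni i$, and we write $\mu_{c\to(i,t)}$ for the corresponding message. A *random coupling* draws the shifts independently and uniformly. The energy is fixed before they are drawn.

The construction has a *mirror symmetry*. Exchange the two labels, so that $f_c(X)$ becomes $f_c(c\setminus X)-f_c(c)$ and $\theta$ becomes $-\theta$. Replace $t$ by $-t$ and $s_{ci}$ by $K-1-s_{ci}$. The potentials remain submodular and the shifts remain uniform, while all messages, beliefs and min-marginal differences change sign. It therefore suffices to prove lower bounds on beliefs.

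## 3 Relation to Previous Methods

### 3.1 Message Passing for Submodular Energies

Fixed points of max-product have local optimality properties (Weiss and Freeman, 2001), but can be wrong on submodular energies (Kulesza and Pereira, 2008). Fixed points of tree-reweighted message passing do solve the pairwise Boolean submodular case (Kolmogorov and Wainwright, 2005). That result uses a different update and gives no polynomial bound on the rounds. Koehler (2019) proved that sum-product converges quickly to the Bethe optimum of a ferromagnet whose unary terms all favour the same label.

Tarlow et al (2011) made max-product exact on pairwise submodular energies. Their scheduler searches for augmenting paths, and their damping is set from bottleneck capacities. Our method has no such controller, and it allows potentials of any order.

### 3.2 Message Passing for Flows

The closest analysis is that of Gamarnik et al (2012), which extends work of Bayati et al (2008) on matchings. They showed that BP solves minimum cost flow when the optimum is unique, and used random costs to obtain uniqueness. Their bound on the iterations does not involve the capacities. We borrow their idea that long residual walks must accumulate cost, with our shifts playing the part of costs.

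Their model has a real variable for each arc, and its messages are piecewise linear functions. Ours consists of copies of the given Boolean variables and potentials. It also covers submodular potentials that have no graph cut representation, which exist from order four onwards (Živný et al, 2009).

### 3.3 Spatial Coupling

Spatial coupling comes from coding theory (Felström and Zigangirov, 1999), as does the use of an integer delay on each edge (Tanner et al, 2004). A clamped boundary can start a wave that raises the threshold of BP to that of MAP decoding (Kudekar et al, 2011). Similar results hold for mean-field models (Hassani et al, 2012) and scalar recursions (Yedla et al, 2014). These are asymptotic statements about thresholds. We obtain an exact statement for every finite instance, with bounds that do not degrade as competing labellings approach a tie.

Copying alone would achieve nothing, since BP with identically initialised copies behaves on a graph cover as it does on the original graph (see Ruozzi and Tatikonda, 2013). The clamps break this symmetry.

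## 4 Inference in Coupled Random Fields

We attach a dual certificate to a set of variables that should take label 1. The certificate gives a target value for each message. A message below its target can be blamed on an earlier message below its target. For a suitable certificate, this chain of blame must descend into the layers clamped to 1, where it cannot continue. Certificates appear only in the analysis, and BP never computes one.

### 4.1 Certificates

For $\delta\ge0$, we call $C\subseteq\mathcal V$ *$\delta$-supported* if

$$E(X)\ge E(C)+\delta\,|C\setminus X|\qquad\forall X\subseteq C.$$

A *certificate* for $(C,\delta)$ is a vector $y=(y_{ci})$, indexed by cliques $c$ and $i\in c\cap C$, such that

$$y_c(A)\le f_c(A)\quad\forall A\subseteq c\cap C,\qquad y_c(c\cap C)=f_c(c\cap C),\tag{4}$$

$$\sum_{c\ni i}y_{ci}\le\theta_i-\delta\qquad\forall i\in C.\tag{5}$$

Condition (4) says that $y_c$ lies in the base polytope of $f_c$ restricted to $c\cap C$. The certificates form a bounded polytope $Y$.

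**Lemma 1:** If $C$ is $\delta$-supported, then $Y$ is not empty.

*Proof:* On subsets of $C$ let $g(X)=\sum_cf_c(X\cap c)$, and put $\theta'_i=\theta_i-\delta$. We use two standard facts (Fujishige, 2005). The base polytope $B(g)$ is the Minkowski sum of the base polytopes of the summands, and Edmonds' theorem gives

$$\min_{X\subseteq C}\,[g(X)-\theta'(X)]=\max_{x\in B(g)}\sum_{i\in C}\min(0,x_i-\theta'_i).$$

By assumption the minimum is attained at $C$. Its value is thus $\sum_{i\in C}(x_i-\theta'_i)$ for every $x\in B(g)$. A maximiser must therefore satisfy $x\le\theta'$, and splitting it among the cliques gives a certificate. □

Fix $y\in Y$. A set $A\subseteq c\cap C$ is *tight* if $y_c(A)=f_c(A)$. By submodularity, tight sets are closed under union and intersection. Let $D_c(v)$ be the smallest tight set containing $v$.

**Lemma 2:** Consider an update (3) of $\mu_{c\to v}$, with $v\in c\cap C$. Suppose each $u\in D_c(v)\setminus v$ is either clamped to 1, or is free with $\nu_{u\to c}\ge y_{cu}$. Then the update returns at least $-y_{cv}$.

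*Proof:* Write $D=D_c(v)$, and let $X$ attain the first minimum in (3). The set $X'=(X\cup D)\setminus v$ respects the clamps, and every variable of $X'\setminus X$ is free. Submodularity, (4) and the hypothesis give

$$f_c(X\cup D)-f_c(X)\le f_c(D)-f_c(X\cap D)\le y_c(D\setminus X)\le y_{cv}+\nu(X'\setminus X).$$

Using $X'$ in the second minimum shows that it exceeds the first by at most $y_{cv}$. □

### 4.2 Descending Certificates

Lemma 2 tells us which messages depend on which. An *arc* of $y$ is a triple $(u,c,v)$ with $u\in D_c(v)\setminus v$. Its *cost* is $\kappa=s_{cv}-s_{cu}$. The copy of $c$ that contains $(v,t)$ also contains $(u,t-\kappa)$.

A *walk* is a sequence of arcs $(v_0,c_1,v_1),\dots,(v_{k-1},c_k,v_k)$, and its cost is the sum of their costs. It is *proper* if consecutive arcs use different cliques, and *closed* if $v_k=v_0$. A *circuit* is a non-empty proper closed walk in which $v_0,\dots,v_{k-1}$ are distinct.

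We call $y$ *descending* if every closed walk has cost at least 0 and every circuit has cost at least 1.

**Lemma 3:** If $y$ minimises $\langle s,y\rangle$ over $Y$, every closed walk has cost at least 0. If $y$ is the only minimiser, it is descending.

*Proof:* For an arc $(u,c,v)$, every tight set containing $v$ contains $u$. Raising $y_{cv}$ and lowering $y_{cu}$ by equal amounts therefore increases $y_c(A)$ for no tight $A$, and preserves $y_c(c\cap C)$.

Let $p$ be the sum of these unit changes along a closed walk. It leaves each sum in (5) unchanged, so $y+\varepsilon p\in Y$ for small $\varepsilon>0$. Hence the cost of the walk, which is $\langle s,p\rangle$, is non-negative.

A circuit has at least two arcs. The variable $v_1$ occurs only in the first two, and $c_1\ne c_2$. Thus $p_{c_1v_1}=1$ and $p\ne0$. If the minimiser is unique, the integer $\langle s,p\rangle$ is positive. □

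Uniqueness follows from an isolation argument in the tradition of Mulmuley et al (1987). Our polytope has real vertices and may have exponentially many facets, so we give a direct proof.

**Lemma 4:** If $C$ is $\delta$-supported, a random coupling admits a descending certificate for $(C,\delta)$ with probability at least $1-6M(C)/K$.

*Proof:* We may assume that $C$ is non-empty and that $J=\lfloor K/M(C)\rfloor\ge1$. For each vertex $z$ of $Y$ and each clique $c$, choose a maximal chain $\mathcal A_c$ of sets tight for $z_c$. Let $I$ be the set of variables at which $z$ meets (5) with equality. Define an integer vector $w_z$ by

$$\langle w_z,y\rangle=-\sum_c\sum_{A\in\mathcal A_c}y_c(A)-\sum_{i\in I}\sum_{c\ni i}y_{ci}.$$

Its $(c,i)$ entry lies between $-(|c\cap C|+1)$ and 0.

The vertex $z$ minimises this function over $Y$, and any other minimiser meets the same chosen constraints with equality. Every set $Z$ tight for $z_c$ is a union of differences of consecutive chain members $A\subset A'$, because $(Z\cap A')\cup A$ is tight and the chain is maximal. So any minimiser meets every constraint active at $z$ with equality, and must equal $z$.

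Now consider the vectors $s$ of shifts on the $N=\sum_c|c\cap C|$ coordinates of $Y$. Call $s$ *bad* if $\langle s,\cdot\rangle$ has several minimisers. For each bad $s$ choose a minimising vertex $z(s)$, and consider

$$(s,j)\mapsto s+j\,w_{z(s)},\qquad 1\le j\le J.$$

Each image has $z(s)$ as its unique minimiser. If $(s,j)$ and $(s',j')$ have the same image, they therefore have the same vertex $z$. If also $j>j'$, then $s'=s+(j-j')w_z$ has a unique minimiser, although it is bad. Thus the map is injective.

The images lie in a box whose number of integer points is

$$\prod_c\big(K+J(|c\cap C|+1)\big)^{|c\cap C|}\le K^Ne^{JM(C)/K}\le eK^N.$$

The fraction of bad vectors is at most $e/J\le6M(C)/K$. Lemma 3 completes the proof. □

**Lemma 5:** Let $y$ be descending, and let $b=|C|$.

1) Every walk has cost greater than $-bK$.
2) Every proper walk with at least $jb$ arcs has cost greater than $j-bK$.
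3) Every non-empty proper closed walk has cost at least 1.

*Proof:* Deleting closed subwalks does not increase the cost, and leaves fewer than $b$ arcs. This gives 1).

In a proper walk that repeats a variable, a shortest stretch between two equal variables is a circuit. Any $b$ consecutive arcs contain such a stretch. For 2), delete $j$ disjoint circuits and apply 1) to the remaining walk. For 3), delete one circuit, which leaves a closed walk. □

### 4.3 Propagation from the Boundary

For later use, we allow each stored update to differ from (3) by at most $\xi\ge0$. Ordinary BP has $\xi=0$. Let $d$ be the largest number of cliques containing one variable.

**Lemma 6:** Suppose $(C,\delta)$ has a descending certificate $y$, that $H\ge|C|K$, and that $d\xi\le\delta$. Then after $2|C|H$ rounds,

$$\beta_{(i,0)}\ge\delta-d\xi\qquad\forall i\in C.$$

*Proof:* For $v\in C$, call a stored message $\mu_{c\to(v,t)}$ *low* if it is less than $-y_{cv}-\xi$. By (5), it suffices to show that no message to $(i,0)$ is low.

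Suppose an update stores a low value of $\mu_{c\to(v,t)}$. By Lemma 2 there is an arc $(u,c,v)$, of cost $\kappa$, such that the copy $(u,t-\kappa)$ is either clamped to 0, or is free and supplies $\nu<y_{cu}$. We say that this copy is *blamed*. A copy clamped to 1 is never blamed.

If the blamed copy is free, then at the time of the update it held a low message from some clique $c'\ne c$. Otherwise, (2) and (5) would give

$$\nu\ge\theta_u-\sum_{c'\ni u,\ c'\ne c}y_{c'u}-d\xi\ge y_{cu}+\delta-d\xi\ge y_{cu}.$$

Put $b=|C|$ and $T=2bH$. Start from a low message to $(i,0)$ after $T$ rounds, and follow the blame backwards. This builds a proper walk ending at $i$. Whenever the walk built so far has cost $\kappa$, the copy just blamed lies in layer $-\kappa$.

By Lemma 5, $-\kappa<bK\le H$, so no blamed copy is clamped to 0. A value used in round $k\ge2$ or later was computed in round $k-1$ or later. The first $T$ low messages in the trace were therefore produced by updates, and the walk reaches $T$ arcs.

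Its cost then exceeds $2H-bK\ge H$. The last copy blamed lies below layer $-H$ and is clamped to 1, a contradiction. □

### 4.4 Exact Labellings

**Theorem 1:** Let $E$ be an energy (1) with submodular potentials, and let $H\ge nK$. With probability at least $1-24M/K$, a random coupling has the following property. For all initial messages and all schedules, after $2nH$ rounds,

$$\operatorname{sign}\beta_{(i,0)}=\operatorname{sign}m_i\qquad\forall i\in\mathcal V,$$

where $\operatorname{sign}0=0$. In particular, $\{i:\beta_{(i,0)}>0\}$ minimises $E$.

*Proof:* Every proper subset of the least minimiser has strictly greater energy, so the least minimiser is $\delta$-supported for some $\delta>0$. The greatest minimiser is 0-supported. Apply Lemmas 4 and 6 to both. Except with probability $12M/K$, we find that $m_i>0$ implies $\beta_{(i,0)}>0$, and that $m_i\ge0$ implies $\beta_{(i,0)}\ge0$. The mirror symmetry gives the two opposite implications, with the same bound on failure. □

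For failure probability $\eta$, take $K=\lceil24M/\eta\rceil$ and $H=nK$. This gives $O(nM/\eta)$ layers and $O(n^2M/\eta)$ rounds. The margin $\delta$ may be arbitrarily small, and enters neither bound.

When the potentials are given as tables, the updates use only addition, subtraction and comparison. Synchronous BP from zero messages is then a randomised strongly polynomial algorithm.

### 4.5 Exact Min-marginals

Theorem 1 recovers only the sign of $m_i$. To recover its value for a chosen variable $o$, we *pin* that variable. We clamp $(o,t)$ to 1 for all $t<0$ and to 0 for all $t>0$, leaving $(o,0)$ free.

**Theorem 2:** Under the assumptions of Theorem 1, pin a variable $o$. With probability at least $1-12M/K$, for all initial messages and all schedules, $\beta_{(o,0)}=m_o$ after $2nH$ rounds.

*Proof:* Let $C$ minimise $E$ among the sets containing $o$. Let $E'$ be the energy obtained by replacing $\theta_o$ with $\theta_o-m_o$. Then $C$ is a global minimiser of $E'$, so it is 0-supported for $E'$. Except with probability $6M/K$, it has a descending certificate $y$ for $E'$.

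BP itself is run with the original $\theta$. Suppose a message to $(o,0)$ is low, and follow the blame as in Lemma 6. If a copy of $o$ were blamed, the walk built so far would be non-empty, proper and closed. By Lemma 5 its cost would be at least 1, so that copy would lie in a negative layer and be clamped to 1. Hence no copy of $o$ is blamed.

At all other variables, $E$ and $E'$ have the same unary terms, and the clamps are as before. The argument of Lemma 6 therefore reaches the same contradiction. No message to $(o,0)$ is low, and (5) for $E'$ gives

$$\beta_{(o,0)}\ge\theta_o-\sum_{c\ni o}y_{co}\ge m_o.$$

The mirror symmetry preserves pinning, and gives $\beta_{(o,0)}\le m_o$ with the same bound on failure. □

### 4.6 Locality and Robustness

Lemmas 4 and 6 refer only to the set $C$. A shallow coupling thus already finds the labels that are forced locally, however large the image is.

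**Corollary 1:** Let $i\in W\subseteq\mathcal V$ and $l\in\{0,1\}$. Suppose that, when all variables outside $W$ are fixed to $1-l$, variable $i$ takes label $l$ in every minimiser. Then it does so in every minimiser of $E$. If $H\ge|W|K$, then with probability at least $1-6M(W)/K$, the belief $\beta_{(i,0)}$ strictly favours $l$ after $2|W|H$ rounds.

*Proof:* By symmetry take $l=1$. The least minimiser $C$ of $E$ over subsets of $W$ contains $i$, and is $\delta$-supported for some $\delta>0$. For a global minimiser $X$, submodularity gives $E(X\cap C)\le E(C)$, so $C\subseteq X$. Now apply Lemmas 4 and 6. □

Errors in the messages do not accumulate over the rounds.

**Corollary 2:** Suppose $E$ has a unique minimiser, and every other labelling costs at least $\gamma>0$ more. Then Theorem 1 still holds if each update has an arbitrary error of size at most $\xi<\gamma/(nd)$.

*Proof:* The minimiser is $(\gamma/n)$-supported, as is its complement in the mirrored energy. Apply Lemmas 4 and 6 to both. □

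A sum-product update at temperature $\tau$ differs from (3) by at most $\tau|c|\log2$. Corollary 2 therefore also covers sum-product at low temperature.

## 5 Graph Constructions for Pairwise Energies

In this section the cliques are the edges of a graph $G$. The *net shift* of an edge $c$ traversed from $u$ to $v$ is $s_{cv}-s_{cu}$. The net shift of a simple cycle is the sum over its edges.

### 5.1 Couplings that Work for All Potentials

**Theorem 3:** Fix the shifts on $G$, and let $H\ge nK$.

1) If no cycle has net shift zero, the conclusions of Theorems 1 and 2 hold for every submodular energy on $G$.
2) If some cycle has net shift zero, then for every $T$ there are a submodular energy on $G$ and initial messages for which some $\beta_{(i,0)}$ has the wrong sign at the end of $T$ synchronous rounds.

*Proof:* For 1), take any minimiser of $\langle s,\cdot\rangle$ over $Y$. By Lemma 3, its closed walks have non-negative cost. Each circuit traces a cycle of $G$, so its cost is also non-zero. The certificate is thus descending, and this replaces Lemma 4 in both proofs. The hypothesis is preserved by the mirror symmetry.

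For 2), put Potts terms of weight $W>T+1$ on the cycle, and zero potentials on the other edges. Set $\theta_j=1$ at one variable of the cycle and $\theta=0$ elsewhere. Then $m_i>0$ for each $i$ on the cycle.

Following the cycle from $(i,0)$ gives a closed cycle of free copies. Start its messages at $-W$ and all others at 0. Edges with zero potential always send 0, and a Potts edge sends its input truncated to $[-W,W]$. The largest message on this cycle therefore rises by at most 1 per round. At the end of round $T$ we have $\beta_{(i,0)}\le1+2(T-W)<0$. □

### 5.2 Grids and Planar Graphs

Weights with non-zero sum around every cycle are known from work on planar reachability (Bourke et al, 2009; Tewari and Vinodchandran, 2012). They provide explicit couplings.

For a 4-connected pixel grid with rows numbered $0,\dots,K-1$, join the copy $(x,y,t)$ to

$$(x,\,y+1,\,t)\qquad\text{and}\qquad(x+1,\,y,\,t+y).$$

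The net shift of a cycle is plus or minus the area it encloses. The coupled field is a piece of the Cayley graph of the discrete Heisenberg group. With $H\ge nK$, BP on this one graph solves every submodular energy on the grid.

For a connected simple planar graph, fix a drawing and a spanning tree, and give tree edges net shift zero. Orient each other edge so that its fundamental cycle runs anticlockwise, and give it a net shift equal to the number of faces that this cycle encloses. The signed count of enclosed faces is linear on the cycle space, so every cycle receives plus or minus its own count, which is non-zero. There are fewer than $2n$ bounded faces, so $K=2n$ suffices.

### 5.3 The Number of Layers

In general, no choice of shifts allows a sublinear number of layers.

**Theorem 4:** Let $G$ be the complete graph on $n\ge48(H+1)$ variables. For every distribution of integer shifts and every $T$, there is a submodular energy on $G$ with the following property. With probability greater than $1/2$, some initial messages leave some $\beta_{(i,0)}$ with the wrong sign at the end of $T$ synchronous rounds.

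*Proof:* Fix the shifts, and draw a random energy. Choose $\lfloor n/8\rfloor$ vertex-disjoint four-cycles $i,w,j,w'$ one after another, uniformly among the unused variables. Give their edges Potts weight $W>T+1$, and give each $j$ an independent random sign $\theta_j=\pm1$. All other terms are zero. On each cycle, $m_i$ has the sign of $\theta_j$.

Given $i$ and $j$, follow the path $i,w,j$ from $(i,0)$ for each candidate $w$. Call $w$ *blocked* if this path meets a clamped copy. Otherwise, classify $w$ by the layer in which the path reaches $j$. Counting the blocked class, there are $q=2H+2$ classes. There are $N\ge n/2\ge2q$ candidates, so $w$ and $w'$ fall in the same class with probability at least

$$\frac{N/q-1}{N-1}\ge\frac1{2q}.$$

If both are blocked, $\beta_{(i,0)}$ does not depend on $\theta_j$, and is wrong for at least one of its two signs. If both reach the same layer, we have a closed cycle of free copies. Starting its messages at $-\theta_jW$ then gives the wrong sign, as in Theorem 3.

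Each cycle thus causes a failure with conditional probability at least $1/(4q)$. Since $\lfloor n/8\rfloor\ge3q$, the probability of no failure is at most $e^{-3/4}<1/2$. Averaging over the shifts gives one energy with the stated property. □

## 6 Hierarchical and Multi-label Random Fields

### 6.1 Associative Hierarchies

Consider an AHRF whose base-layer potentials are metrics, and whose potentials between auxiliary variables of one layer have the form of equation (44) in Ladický et al (2014). Section 5 of that paper writes each range expansion move as a pairwise submodular Boolean energy. It uses one variable per pixel and two per auxiliary variable, with a large constant to exclude an invalid state. With two labels, one move from a constant labelling searches the whole label space.

Theorem 1 applies to these energies, and the large constant does not affect the number of rounds. Coupled BP therefore computes optimal range moves, and solves two-label AHRFs of this form exactly, for any depth and any overlap between segmentations.

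### 6.2 Ordered Labels

Let $\psi$ be a potential on labels $\{0,\dots,q\}$ that is submodular with respect to coordinatewise minimum and maximum. We use the standard threshold encoding (see Schlesinger and Flach, 2006). Each variable $i$ becomes $q$ Boolean *levels*, and label $x_i$ switches on the first $x_i$ of them.

For an arbitrary set $X$ of levels in the clique, let $\bar x_i$ be the highest level of $i$ in $X$, or 0 if there is none. Choose $\Lambda>\max\psi-\min\psi$, and put

$$f(X)=\psi(\bar x)-\psi(0)+\Lambda\Big(\sum_i\bar x_i-|X|\Big).$$

The function $\psi(x)+\Lambda\sum_ix_i$ is non-decreasing and submodular. The map $X\mapsto\bar x$ sends a union to the maximum, and an intersection to at most the minimum. Hence $f$ is submodular.

Encode every potential in this way, including the unary ones. Filling in missing levels strictly lowers the resulting energy. Its minimisers are therefore exactly the encodings of the original minimisers.

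**Corollary 3:** Let $\Gamma$ be a finite set of rational-valued potentials on a finite label set, and consider energies built from $\Gamma$ and arbitrary unary terms. Either minimising them is NP-hard, or there is an order of the labels such that coupled BP on the threshold encoding minimises each of them, with the guarantee of Theorem 1.

*Proof:* Kolmogorov and Živný (2013) showed that such a finite-valued language is NP-hard unless it admits a symmetric tournament pair multimorphism. A finite-valued language with such a multimorphism is submodular for some total order of the labels (Kolmogorov et al, 2015). Use this order in the encoding above. □

## 7 Conclusion

The failures of max-product on submodular random fields can be removed without changing its update rule. Coupling copies of the model between two opposite boundaries makes it an exact method for MAP labellings and min-marginal differences. The number of rounds is polynomial and independent of the values of the potentials.

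Two questions remain. The first is the number of layers needed, which for complete graphs lies between $\Omega(n)$ and $O(n^3)$. The second is whether ordered labels can be handled by multi-label BP directly, without a Boolean encoding.
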